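# A Short Proof of the Rank Bound for Separable Semidefinite Programming With Individual Shaping Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a complex semidefinite program (SDP) whose matrix blocks are linked by $M$ linear constraints, with two further homogeneous constraints on each block. Huang and Palomar showed that if this problem and its dual are solvable, then the ranks of some optimal solution sum to at most $M$, where a rank may be squared whenever the two constraint matrices of its block are semidefinite. Their proof uses complementary slackness and a rank-one matrix decomposition theorem. We give a self-contained proof that uses neither and consists of one count of equations and unknowns. It assumes only that the primal optimum is attained. It also strengthens the bound: each unsquared rank $r$ can be replaced by $\max\{r,r^2-2\}$. We show that the strengthened bound is best possible for this class of problems.**

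***Index Terms*—Downlink beamforming, individual shaping constraints, rank reduction, separable semidefinite program (SDP).**

## I. Introduction

Semidefinite relaxation is a standard tool in downlink beamforming (see [2] and [3]). It replaces each beamforming vector by a positive semidefinite matrix, and it solves the design problem whenever the relaxation has an optimal solution with rank-one blocks. Bounds on the ranks of optimal solutions are therefore central to the method.

The basic bound is due to Barvinok [4] and Pataki [5]; see [6] for a survey. It comes from comparing the number of constraints with the dimension of the space in which a solution can be perturbed. For a complex SDP with $L$ blocks and $M$ constraints, the comparison gives an optimal solution whose ranks satisfy $\sum_l r_l^2\le M$ [1, Th. 3.2]. Rank estimates of this type are applied to higher-rank beamforming in [7] and [8], and to real separable quadratic programs in [9].

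If each block also carries two homogeneous *individual shaping constraints*, counting all constraints gives only $\sum_l r_l^2\le M+2L$. The main theorem of Huang and Palomar [1, Th. 4.4], which contains their Theorem 3.2, has $M$ alone on the right-hand side. To obtain it, they invoke the rank-one decomposition theorem of Huang and Zhang [10], a complex counterpart of a result of Sturm and Zhang [11]. This supplies a special factorization of each block with indefinite shaping matrices, and those blocks are then perturbed only diagonally. Optimality is verified through the dual problem. A later paper [12] recovers rank-one solutions from a linear program. We know of no earlier proof of [1, Th. 4.4] that avoids the decomposition theorem.

In this paper, we show that the ordinary count is enough, provided that the shaping constraints of a block are counted only when its rank is at least two. Such a block can afford both constraints, since $r^2-2\ge r$. A rank-one block can only be rescaled by the perturbation, and rescaling preserves homogeneous constraints. The contributions are i) a proof of the full theorem with no decomposition theorem, dual problem, or auxiliary lemma; ii) a stronger bound, under primal solvability alone; and iii) a construction showing that this bound is best possible.

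Several ingredients are borrowed. The two-sided perturbation is the classical Barvinok–Pataki argument, written here in the factored form of [1]. Without shaping constraints our proof reduces to that argument, and we claim no novelty for that case. The fact that semidefinite shaping constraints survive the perturbation is in [1, App. D]. In a related spirit, Im and Wolkowicz [13] sharpen the classical bound by facial reduction. It is also known that the classical count shows a real semidefinite cone cut by one homogeneous equation to be generated by rank-one matrices (see [14, Sec. 1.2]). What we add is the rank-dependent choice of the constraints to be counted, which handles all blocks in one step.

Section II states the problem and the theorem of [1]. Section III presents the rank bound and its consequences, Section IV examines the hypotheses through two examples, and Section V concludes. The entire proof of the main theorem is Appendix A.

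*Notation:* The Hermitian $r\times r$ matrices form a real vector space $\mathcal H^r$ of dimension $r^2$, with the real inner product $A\bullet B=\operatorname{tr}(AB)$. We write $(\cdot)^H$ for the conjugate transpose, $j$ for $\sqrt{-1}$, and $A\succeq0$ when $A$ is positive semidefinite. A Hermitian matrix $A$ is *semidefinite* if $A\succeq0$ or $-A\succeq0$. A problem is *solvable* if it has an optimal solution.

## II. Motivation: Downlink Beamforming and Separable SDP

### A. Formulation and Semidefinite Relaxation

In the downlink problem of [1], vectors $w_1,\dots,w_L\in\mathbb C^K$ are chosen to minimize the power $\sum_l\|w_l\|^2$. Quality-of-service requirements and interference limits couple the vectors, and each vector obeys two homogeneous quadratic constraints of its own. Substituting $X_l$ for $w_lw_l^H$ and dropping the rank condition gives an instance of

$$
(\mathrm P)\quad\begin{cases}
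\underset{X_1,\dots,X_L\in\mathcal H^K}{\text{minimize}} & \sum_{l=1}^L C_l\bullet X_l\\
\text{subject to} & \sum_{l=1}^L A_{ml}\bullet X_l\ \trianglerighteq_m\ b_m,\quad m=1,\dots,M\\
& B_l\bullet X_l\ \trianglerighteq'_l\ 0,\quad D_l\bullet X_l\ \trianglerighteq''_l\ 0,\quad l=1,\dots,L\\
& X_l\succeq0,\quad l=1,\dots,L.
\end{cases}
$$

Here $C_l,A_{ml},B_l,D_l\in\mathcal H^K$ and $b_m\in\mathbb R$ are arbitrary, $\trianglerighteq_m\in\{\ge,=,\le\}$, and $\trianglerighteq'_l,\trianglerighteq''_l\in\{\ge,=\}$. We call the first $M$ constraints the *coupling constraints*, and those involving $B_l$ and $D_l$ the *shaping constraints*. Problem (P) is problem (P2) of [1].

For a feasible $X=(X_1,\dots,X_L)$, we write $r_l=\operatorname{rank}(X_l)$ and call $\sum_l r_l$ the *total rank* of $X$.

### B. The Huang–Palomar Bound

Let $L'\in\{0,\dots,L\}$ be such that $B_l$ and $D_l$ are semidefinite for all $l\le L'$. Theorem 4.4 of [1] states that if (P) and its dual are solvable, then some optimal solution of (P) satisfies

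$$
\sum_{l=1}^{L'}r_l^2+\sum_{l=L'+1}^{L}r_l\le M. \tag{1}
$$

Theorem 3.2 of [1] is the case in which $L'=L$ and $B_l=D_l=0$ for all $l$.

## III. Rank-Constrained Solutions Under Individual Shaping Constraints

### A. Rank Bound and Reduction Procedure

**Theorem 3.1:** Suppose that (P) is solvable and that $B_l$ and $D_l$ are semidefinite for all $l\le L'$, where $0\le L'\le L$. Then (P) has an optimal solution $X$ with

$$
U(X):=\sum_{l=1}^{L'}r_l^2+\sum_{l=L'+1}^{L}\max\{r_l,\ r_l^2-2\}\le M. \tag{2}
$$

In particular, $X$ satisfies (1). Any optimal solution of least total rank has this property.

*Proof:* The proof is given in Appendix A. ■

Inequality (2) also implies the bound $\sum_l r_l^2\le M+2L$ of [1, eq. (39)], so one solution meets both bounds of that paper.

The proof turns any optimal solution that violates (2) into an optimal solution of smaller total rank. Algorithm 1 repeats this step. Since the total rank is at most $LK$, it stops after at most $LK$ iterations in exact arithmetic. Unlike [1, Algorithm 2], it accepts any factorization of the blocks with full column rank.

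---

**Algorithm 1:** Rank reduction for (P)

**Input:** the data of (P), the index $L'$, and an optimal solution $X$.

**Output:** an optimal solution satisfying (2).

**while** $U(X)>M$ **do**

1. factor $X_l=V_lV_l^H$ with $V_l\in\mathbb C^{K\times r_l}$, and set $J=\{l>L':r_l\ge2\}$;
2. find a nonzero Hermitian solution $(\Delta_1,\dots,\Delta_L)$ of the linear equations (5) and (6) in Appendix A;
3. among the eigenvalues of all the $\Delta_l$, pick one, $\delta$, of largest modulus;
4. replace each $X_l$ by $V_l(I-\Delta_l/\delta)V_l^H$, and update the ranks $r_l$;

**end while**

---

The next result shows that no rank profile allowed by (2) can be excluded without further assumptions on the data.

**Proposition 3.2:** Let $K,L,M\ge1$ and $0\le L'\le L$, and let $r_1,\dots,r_L\in\{0,\dots,K\}$ satisfy the inequality in (2). Then some instance of (P) with these parameters satisfies the hypotheses of Theorem 3.1 and has a unique optimal solution, whose ranks are $r_1,\dots,r_L$.

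*Proof:* The construction is given in Appendix B. ■

### B. Rank-One Solutions

If no block of $X$ is zero, each of the $L$ terms in (2) is at least one. Each term is then at most $M-L+1$, which gives the following corollary.

**Corollary 3.3:** Under the hypotheses of Theorem 3.1, suppose that no optimal solution of (P) has a zero block. Then some optimal solution satisfies

$$
r_l^2\le M-L+1\quad(l\le L'),\qquad r_l^2\le M-L+3\quad(l>L'). \tag{3}
$$

In particular, all its blocks have rank one if $M=L$, or if $M\le L+2$ and $L'=L$.

The last statement recovers [1, Props. 3.5 and 4.7], from which the three solvable classes of beamforming problems in [1] follow. In that application a zero block is infeasible, because every user must receive a nonzero signal. For $l>L'$, the same reasoning applied to (1) gives only $r_l\le M-L+1$.

## IV. Examples

*Example 1 (A duality gap):* Solvability of both (P) and its dual does not guarantee complementary slackness. The following instance is of a standard kind (cf. [15]). Take one block $X=(x_{pq})\in\mathcal H^3$ with zero shaping matrices, and minimize $x_{22}$ subject to

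$$
x_{11}=0,\qquad x_{22}+x_{13}+x_{31}=1,\qquad X\succeq0.
$$

Every feasible point has $x_{13}=0$, so the optimal value is $1$, attained at $\operatorname{diag}(0,1,0)$. The dual problem maximizes $y_2$ subject to

$$
\begin{bmatrix}-y_1&0&-y_2\\0&1-y_2&0\\-y_2&0&0\end{bmatrix}\succeq0.
$$

This forces $y_2=0$, so the dual value is $0$, attained at $y_1=y_2=0$. Thus the complementarity conditions used in [1] need a zero duality gap in addition to the stated hypotheses. Theorem 3.1 establishes (1) without that extra condition.

*Example 2 (Complex variables are needed):* Take $K=2$, $L=M=1$, $L'=0$, and a zero objective. Let the coupling constraint be $\operatorname{tr}X=2$, and let the shaping constraints be $x_{11}-x_{22}=0$ and $x_{12}+x_{21}=0$. The rank-one matrix $ww^H$ with $w=(1,j)^T$ is optimal, in agreement with Theorem 3.1. The only real feasible matrix is $I$, whose rank exceeds $M$. Hence the real-valued variant of (1) mentioned after [1, Algorithm 2] can fail when a block has two indefinite shaping matrices.

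## V. Conclusion

We have derived the Huang–Palomar rank bound for solvable complex separable SDPs from one underdetermined linear system. Leaving the shaping constraints of rank-one blocks out of that system makes the rank-one decomposition theorem unnecessary, and perturbing in both directions makes duality unnecessary. The same count gives the stronger bound (2), which is best possible for problem (P).

## Appendix

### A. Proof of Theorem 3.1

Let $X$ be an optimal solution of least total rank, and factor $X_l=V_lV_l^H$ with $V_l\in\mathbb C^{K\times r_l}$. Zero blocks contribute no unknowns below and remain zero. Put $J=\{l>L':r_l\ge2\}$. Since $\max\{r,r^2-2\}$ equals $r^2$ for $r\in\{0,1\}$ and $r^2-2$ for $r\ge2$,

$$
U(X)=\sum_{l=1}^L r_l^2-2|J|. \tag{4}
$$

Suppose that $U(X)>M$, and consider the following equations in the unknowns $\Delta_l\in\mathcal H^{r_l}$:

$$
\sum_{l=1}^L (V_l^HA_{ml}V_l)\bullet\Delta_l=0,\qquad m=1,\dots,M, \tag{5}
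$$

$$
(V_l^HB_lV_l)\bullet\Delta_l=(V_l^HD_lV_l)\bullet\Delta_l=0,\qquad l\in J. \tag{6}
$$

These are $M+2|J|$ real homogeneous linear equations in $\sum_l r_l^2$ real unknowns. By (4), the unknowns outnumber the equations, so there is a nonzero solution. Scale it so that the largest modulus among the eigenvalues of all the $\Delta_l$ is $1$. Then

$$
X_l^{\pm}:=V_l(I\pm\Delta_l)V_l^H\succeq0,\qquad l=1,\dots,L.
$$

- *Both $X^+$ and $X^-$ are feasible.* By (5) and (6), the coupling constraints and the shaping constraints of the blocks in $J$ have the same left-hand sides at $X^\pm$ as at $X$. For a nonzero block $l\notin J$, the matrix $G=V_l^HB_lV_l$ is semidefinite, because either $B_l$ is semidefinite or $G$ is $1\times1$. Moreover,
$$
\operatorname{tr}G=B_l\bullet X_l\ge0,\qquad B_l\bullet X_l^\pm=G\bullet(I\pm\Delta_l).
$$
If $\operatorname{tr}G=0$, then $G=0$, so $B_l\bullet X_l^\pm=0$. If $\operatorname{tr}G>0$, then the constraint is an inequality and $G\succeq0$, so $B_l\bullet X_l^\pm\ge0$. The same argument applies to $D_l$.

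- *Both are optimal.* Neither objective value is below the optimum, and their average is the optimum, since $X=(X^++X^-)/2$.

- *One has smaller total rank than $X$.* Every $X_l^\pm$ has rank at most $r_l$. Some $\Delta_l$ has the eigenvalue $1$ or $-1$, so $X_l^-$ or $X_l^+$ has rank less than $r_l$.

This contradicts the choice of $X$. Hence $U(X)\le M$. ■

### B. Proof of Proposition 3.2

Let $\mathcal S_l\subseteq\mathcal H^K$ consist of the matrices that vanish outside their leading $r_l\times r_l$ submatrix, so that $\dim\mathcal S_l=r_l^2$. Put $E_l=\operatorname{diag}(I_{r_l},0)$, $C_l=I-E_l$, and $J=\{l>L':r_l\ge2\}$.

For $l\in J$, choose linearly independent $B_l,D_l\in\mathcal S_l$ of trace zero, which is possible because $r_l^2-1\ge3$. Extend this pair to a basis of $\mathcal S_l$. For $l\notin J$, set $B_l=D_l=0$ and choose any basis of $\mathcal S_l$. Let all shaping constraints be equalities.

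The bases contain $\sum_l r_l^2-2|J|\le M$ elements other than the shaping matrices. For each such element $F$ of the $l$th basis, impose the coupling constraint $F\bullet X_l=F\bullet E_l$. Add constraints $0=0$ until there are $M$ coupling constraints.

The objective is nonnegative on the feasible set, and $(E_1,\dots,E_L)$ is feasible with value zero. Every optimal $X$ therefore has $C_l\bullet X_l=0$ for all $l$. The last $K-r_l$ diagonal entries of $X_l\succeq0$ then vanish, so $X_l\in\mathcal S_l$. By the constraints, $X_l-E_l\in\mathcal S_l$ is orthogonal to a basis of $\mathcal S_l$. Hence $X_l=E_l$, which has rank $r_l$. ■
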